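# A Counting Proof, and a Correction, of the Miller–Nemhauser–Savelsbergh Knapsack Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the two families of inequalities that Miller, Nemhauser, and Savelsbergh obtained for the continuous 0–1 knapsack set by four stages of lifting. Their main theorem is false as stated in their December 1998 manuscript, and we give a counterexample with five binary variables. We prove the stated inequality under one additional hypothesis, which cannot be weakened without restricting the items outside the cover. The proof compares two integers and uses no lifting. The same argument gives a corrected inequality for every cover pair, the corresponding results for the second family, and the four basic lot-sizing families of that manuscript, the last with no additional hypothesis. A separate short induction determines exactly which of the originally stated knapsack inequalities are valid.

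**Keywords:** Continuous 0–1 knapsack problem, capacitated lot-sizing, valid inequalities

## 1 Introduction

In the capacitated lot-sizing problem (CLSP), demands $d_j>0$ must be met without backlogging under production capacities $c_j>0$. With production $x_j$, stock $s_j$, set-up variables $y_j$, and $s_0=0$, the constraints for each period $j$ are

$$x_j+s_{j-1}-s_j=d_j,\qquad 0\le x_j\le c_jy_j,\qquad s_j\ge 0,\qquad y_j\in\{0,1\}. \tag{1}$$

Aggregating consecutive periods leads to the continuous 0–1 knapsack problem (CKP), whose feasible set is

$$Y=\Big\{(y,s)\in\{0,1\}^N\times\mathbb R_+:\ \sum_{j\in N}a_jy_j\le b+s\Big\}. \tag{2}$$

Here $N=\{1,\dots,n\}$ and $a_j\ge0$. The data need not be integral. We write $u^+=\max\{u,0\}$ and $a(X)=\sum_{j\in X}a_j$, and similarly for other vectors.

Pochet [1988] introduced cover inequalities for CLSP. Marchand and Wolsey [1999] found two classes of facets of $\mathrm{conv}(Y)$ by superadditive lifting (Wolsey [1977]; Gu, Nemhauser, and Savelsbergh [2000]). Miller, Nemhauser, and Savelsbergh [1998], hereafter MNS, proposed two further families for $Y$ and used them to strengthen inequalities for CLSP. Later treatments of related inequalities, such as Atamtürk [2005], Louveaux and Wolsey [2007], and Li, Wang, Chen, and Dai [2026], also proceed through lifting functions. We know of no other proof, and no correction, of the two MNS families.

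The main result of MNS is their Theorem 7, of which their Theorem 11 is the mirror image. Its proof uses a theorem of Marchand and Wolsey, two further value functions, several superadditivity statements, and a lemma proved in an appendix. **The theorem cannot be proved in its stated generality, because it is false.** This assertion, and all our citations of MNS, concern the December 1998 text. We have not seen the journal version.

In Section 2, we prove a corrected theorem directly from the knapsack constraint and give the counterexample. Splitting into two cases by comparing counts is a device that MNS use for their Theorem 3, a lot-sizing inequality. What we add is that an item may be counted several times, with a multiplicity read off from its coefficient. This replaces all four lifting stages.

In Section 3, we deduce the inequalities for CLSP. In Section 4, we show that the correction is sharp, determine exactly when the original inequality is valid, and discuss facets. The proof of the main theorem is contained entirely in Section 2.1.

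## 2 Valid Inequalities for CKP

Throughout this section, $z_j=1-y_j$.

### 2.1 Family 1

Partition $N$ into sets $T$ and $D$ with $\mu=b-a(D)\ge0$. The constraint in (2) becomes

$$\sum_{j\in T}a_jy_j\le\mu+\sum_{j\in D}a_jz_j+s. \tag{3}$$

Fix a threshold $v\ge\mu$. Let $C'=\{j\in D:a_j<v\}$ and $C''=D\setminus C'$, and put

$$w_j=\begin{cases}\min\{a_j,\,v-\mu\},&j\in C',\\ a_j-\mu,&j\in C'',\end{cases}\qquad\qquad \Delta=a(C')-w(C'). \tag{4}$$

Thus $w_j\ge0$ and $0\le a_j-w_j\le\mu$ for all $j\in D$.

For an integer $r\ge0$, form a *list* consisting of the numbers $a_j$, $j\in C''$, and $r$ copies of $v$. It has $m=|C''|+r$ entries, each at least $v\ge\mu$. Let $B_h$ be the sum of its $h$ smallest entries, with $B_0=0$ and $B_{m+1}=\infty$. For $u\ge 0$ define

$$f_r(u)=\begin{cases}B_h-h\mu,&B_h\le u\le B_h+\mu,\\ u-(h+1)\mu,&B_h+\mu\le u\le B_{h+1},\end{cases}\qquad h=0,\dots,m. \tag{5}$$

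**Theorem 1** *If $\Delta\le r\mu$, then the inequality*

$$\sum_{j\in T}f_r(a_j)y_j\le\sum_{j\in D}w_jz_j+s \tag{6}$$

*is valid for $Y$.*

The hypothesis can always be met by the choice of $r$, since $\Delta\le|C'|\mu$.

**Proof:** Given $(y,s)\in Y$, let $P=\{j\in T:y_j=1\}$ and $Z=\{j\in D:z_j=1\}$, so that $a(P)\le\mu+a(Z)+s$.

Suppose that $p$ items of $Z\cap C'$ have $w_j<a_j$. Each of them has $w_j=v-\mu$, and their differences $a_j-w_j$ sum to at most $\min\{p\mu,\Delta\}\le\min\{p,r\}\mu$. Select from the list $\min\{p,r\}$ copies of $v$ and the entries $a_j$, $j\in Z\cap C''$. If this selects $q$ entries, with sum $A$, then

$$w(Z)\ge a(Z)-q\mu\qquad\text{and}\qquad w(Z)\ge A-q\mu. \tag{7}$$

Whichever line of (5) applies to $a_j$, there is an integer $h_j\in\{0,\dots,m+1\}$ with

$$f_r(a_j)=\min\{a_j,B_{h_j}\}-h_j\mu.$$

**Case 1:** $\sum_{j\in P}h_j>q$. Then

$$\sum_{j\in P}f_r(a_j)\le a(P)-(q+1)\mu\le a(Z)-q\mu+s\le w(Z)+s.$$

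**Case 2:** $\sum_{j\in P}h_j\le q$. Give each $j\in P$ its own $h_j$ selected entries. These sum to at least $B_{h_j}$, and every selected entry left over is at least $\mu$. Hence

$$\sum_{j\in P}f_r(a_j)\le\sum_{j\in P}(B_{h_j}-h_j\mu)\le A-q\mu\le w(Z)+s.\qquad\Box$$

MNS work with an $(i,C,T)$ *cover pair*. This means that $C\cup T=N$, $C\cap T=\{i\}$, and $\lambda=a(C)-b$ satisfies $0<\lambda<a_i$. Their inequality, MNS (28), is (6) with

$$D=C\setminus i,\qquad \mu=a_i-\lambda,\qquad v=\max\{a_i,\min_{j\in D}a_j\},\qquad r=\begin{cases}0,&C'=\emptyset,\\1,&C'\ne\emptyset.\end{cases} \tag{8}$$

(If $D=\emptyset$, take $v=a_i$.) Indeed, if $C'\neq\emptyset$, then $v=a_i$ and $v-\mu=\lambda$, and the single copy of $v$ is the item $i$ that MNS adjoin to $C''$ to form their set $\hat C$.¹ Theorem 1 therefore gives the following.

**Corollary 2** *The inequality of MNS Theorem 7 is valid for every cover pair that satisfies*

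$$\sum_{j\in C'}(a_j-\lambda)^+\le\mu. \tag{9}$$

*For any other cover pair, it becomes valid when $i$ is counted $\lceil\Delta/\mu\rceil$ times in $\hat C$, where $\Delta$ is the left side of (9).*

**Example 1**

This example shows that (9) cannot be dropped. Consider

$$4y_1+3y_2+3y_3+5y_4+9y_5\le14+s,$$

with $i=1$, $C=\{1,2,3,4\}$, and $T=\{1,5\}$. Then $\lambda=1$, $\mu=3$, $v=4$, $C'=\{2,3\}$, and $C''=\{4\}$. With $r=1$ we have $B_1=4$ and $B_2=9$, so $f_1(4)=1$ and $f_1(9)=3$. MNS Theorem 7 asserts that

$$y_1+y_2+y_3+2y_4+3y_5\le4+s.$$

The feasible point $y=(0,0,0,1,1)$, $s=0$ violates this inequality. Here $\Delta=4>\mu$, and Theorem 1 with $r=2$ lowers the coefficient of $y_5$ to $2$. $\Box$

The gap in the MNS proof is in its last step. Superadditivity is established only on $(-a_i,0)$, but all of $C'$ is then lifted, and $a(C')$ may exceed $a_i$. Condition (9) holds whenever $a(C')\le a_i$.

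¹ Some displays are corrupted in our copy of MNS. We read $\hat C$ and (28) as in their accompanying prose, Proposition 16, and (47), and we take the last line of (27) to continue $f$ continuously. Example 1 does not use that line. We read their Theorem 11 in accordance with their formula for $\hat g$ and Proposition 18.

### 2.2 Family 2

Partition $N$ into sets $C$ and $E$ with $\lambda=a(C)-b\ge0$, and fix $v\ge\lambda$. For $j\in E$ put

$$e_j=\big(\lambda-(v-a_j)^+\big)^+.$$

Form the list from the numbers $a_j\ge v$, $j\in E$, and $r$ copies of $v$. With $m$ and $B_h$ as before, define

$$g_r(u)=\begin{cases}h\lambda+u-B_h,&B_h\le u\le B_h+\lambda,\\ (h+1)\lambda,&B_h+\lambda\le u\le B_{h+1},\end{cases}\qquad h=0,\dots,m.$$

**Theorem 3** *If $\sum_{j\in E:\,a_j<v}e_j\le r\lambda$, then the inequality*

$$\lambda+\sum_{j\in E}e_jy_j\le\sum_{j\in C}g_r(a_j)z_j+s \tag{10}$$

*is valid for $Y$.*

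**Proof:** We use the standard exchange of $s$ with the slack of the knapsack constraint,

$$s'=s-\lambda+\sum_{j\in C}a_jz_j-\sum_{j\in E}a_jy_j\ge0.$$

The condition $s\ge0$ reads

$$\sum_{j\in C}a_jz_j\le\lambda+\sum_{j\in E}a_jy_j+s'.$$

This is (3) with $(C,E,\lambda)$ in place of $(T,D,\mu)$ and with $y$ and $z$ interchanged. For these data, $a_j-w_j=e_j$ and $u-f_r(u)=g_r(u)$. Apply Theorem 1 and substitute for $s'$. $\Box$

The inequality of MNS Theorem 11 is (10) with $E=T\setminus i$, and with $v$ and $r$ chosen as in (8) with $E$ in place of $D$. In that case $g_r(a_i)=\lambda$, and the hypothesis becomes

$$\sum_{j\in E:\,a_j<a_i}(a_j-\mu)^+\le\lambda.$$

The substitution in the proof is an affine bijection between two knapsack sets. Thus Example 1 and the results of Section 4 carry over to Family 2.

## 3 Deriving the CLSP Inequalities

Fix an interval of periods $[k,l]$. Let $d_{jl}=d_j+\dots+d_l$ and $a_j=\min\{c_j,d_{jl}\}$. Every solution of (1) satisfies the well-known inequality

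$$s_{k-1}+\sum_{j=k}^la_jy_j\ge d_{kl}. \tag{11}$$

To see this, let $t$ be the first period of the interval with $y_t=1$ and $a_t<c_t$. Summing the balance equations from $k$ to $t-1$ gives $s_{k-1}+\sum_{j=k}^{t-1}a_jy_j\ge d_{kl}-d_{tl}$, and $a_ty_t=d_{tl}$. If there is no such period, sum over the whole interval.

As in MNS, (11) says that $(1-y,s_{k-1})$ lies in the set (2) with $N=[k,l]$ and $b=a(N)-d_{kl}$. Below, $S\subseteq[k,l]$ and $L=[k,l]\setminus S$. We do not treat the extended forms in MNS that contain the variables $x_j$.

### 3.1 Cover Inequalities

**Proposition 4** *Let $\mu=a(S)-d_{kl}\ge0$ and $v\ge\mu$, and use the notation of Section 2.1 with $T=S$ and $D=L$. For every $r$ with $\Delta\le r\mu$, the inequality*

$$\sum_{j\in S}f_r(a_j)(1-y_j)\le\sum_{j\in L}w_jy_j+s_{k-1} \tag{12}$$

*is valid for CLSP. It implies*

$$\sum_{j\in S}(\min\{a_j,v\}-\mu)^+(1-y_j)\le\sum_{j\in L}\min\{a_j,\max\{a_j,v\}-\mu\}\,y_j+s_{k-1}, \tag{13}$$

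*which is therefore valid for every $v\ge\mu$.*

**Proof:** Inequality (12) is Theorem 1 applied to (11). The function $f_r$ is nondecreasing, and it equals $(u-\mu)^+$ on $[0,v]$ because $B_1\ge v$. Hence $f_r(u)\ge(\min\{u,v\}-\mu)^+$. The right sides of (12) and (13) agree. $\Box$

Taking $v=\max\{\mu,\max_{j\in S}a_j\}$ in (13) gives Pochet's inequality, MNS Theorem 1. Taking $v$ to be their threshold $\bar c_{\min}\ge\mu$ gives MNS Theorem 2. If that threshold is infinite, take $v$ sufficiently large. Inequality (12) is the corrected form of MNS Proposition 16.

### 3.2 Reverse Cover Inequalities

**Proposition 5** *Let $\lambda=d_{kl}-a(S)>0$ and $v\ge\lambda$, and use the notation of Section 2.2 with $C=L$ and $E=S$. For every $r$ satisfying the hypothesis of Theorem 3, the inequality*

$$\lambda+\sum_{j\in S}e_j(1-y_j)\le\sum_{j\in L}g_r(a_j)y_j+s_{k-1} \tag{14}$$

*is valid for CLSP. It implies*

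$$\lambda+\sum_{j\in S}\big(\lambda-(v-a_j)^+\big)^+(1-y_j)\le\sum_{j\in L}\min\{a_j,\lambda+(a_j-v)^+\}\,y_j+s_{k-1}, \tag{15}$$

*which is therefore valid for every $v\ge\lambda$.*

**Proof:** Apply Theorem 3 to (11). The bound in the preceding proof, with $\lambda$ in place of $\mu$, gives

$$g_r(u)\le u-(\min\{u,v\}-\lambda)^+=\min\{u,\lambda+(u-v)^+\}.\qquad\Box$$

MNS Theorem 3 follows from (15) with $v$ equal to their threshold $\bar c_{\min}\ge\lambda$, again taken large if it is infinite. For MNS Theorem 4, take $v=\max\{\lambda,\max_{j\in L}a_j\}$. The coefficients on $L$ are then $\min\{a_j,\lambda\}$, as required, and those of $1-y_j$ on $S$ are at least theirs. Inequality (14) is the corrected form of MNS Proposition 18.

**Example 2**

The corrections are also needed for lot-sizing. Consider the instance

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $c_j$ | 4 | 9 | 3 | 5 | 3 |
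| $d_j$ | 1 | 1 | 1 | 4 | 3 |

with $[k,l]=[1,5]$, so that $a_j=c_j$. For $S=\{1,2\}$ and $i=1$, MNS Proposition 16 gives

$$y_1+3y_2+y_3+2y_4+y_5\ge4.$$

The feasible plan $x=(4,0,3,0,3)$, $y=(1,0,1,0,1)$ violates it.

Similarly, let $c=(9,5,4,3,3)$, $d=(4,4,2,1,3)$, $S=\{2,4,5\}$, and $i=3$. MNS Proposition 18 gives $6y_1+3y_2+3y_3+2y_4+2y_5\ge10$. The feasible plan $x=(9,5,0,0,0)$, $y=(1,1,0,0,0)$ violates it. $\Box$

## 4 Strength of the Inequalities

We return to the notation of Section 2.1. For $P\subseteq T$ and $Z\subseteq D$, the *point* $(P,Z)$ is the element of $Y$ with $\{j\in T:y_j=1\}=P$, $\{j\in D:z_j=1\}=Z$, and $s=(a(P)-\mu-a(Z))^+$.

### 4.1 Largest Valid Coefficients

When (9) fails, the MNS inequality may still be valid for particular values of $a_j$, $j\in T$. To identify these cases, define

$$\Phi(u)=\min_{Z\subseteq D}\big\{w(Z)+(u-\mu-a(Z))^+\big\}.$$

The next theorem shows that the coefficients can be tested one at a time. Conclusions of this kind are familiar from superadditive lifting (Wolsey [1977]). We give a direct proof.

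**Theorem 6** *Let $w_j\ge(a_j-\mu)^+$ for all $j\in D$, as is the case in (4). The inequality*

$$\sum_{j\in T}\alpha_jy_j\le\sum_{j\in D}w_jz_j+s$$

*is valid for $Y$ if and only if $\alpha_j\le\Phi(a_j)$ for all $j\in T$.*

**Proof:** Necessity follows from the points $(\{j\},Z)$. For sufficiency, note that $\alpha_j\le\Phi(a_j)\le a_j$. We show by induction on $|P|$ that $s\ge0$ and $a(P)\le\mu+a(Z)+s$ imply $\alpha(P)\le w(Z)+s$.

This is clear for $P=\emptyset$. Otherwise fix $t\in P$. We may assume $\alpha_t>0$, since otherwise $t$ can be deleted from $P$. As $\alpha_t\le\Phi(a_t)$, every $R\subseteq D$ with $w(R)<\alpha_t$ satisfies

$$\alpha_t\le w(R)+a_t-\mu-a(R). \tag{16}$$

**Case 1:** $w(Z)<\alpha_t$. Take $R=Z$ in (16) and add $\alpha(P\setminus t)\le a(P\setminus t)$. This gives

$$\alpha(P)\le w(Z)+a(P)-\mu-a(Z)\le w(Z)+s.$$

**Case 2:** $w(Z)\ge\alpha_t$. Choose a minimal $R\subseteq Z$ with $w(R)\ge\alpha_t$, and any $j\in R$. Applying (16) to $R\setminus j$ and using $a_j-w_j\le\mu$ gives $a(R)-a_t\le w(R)-\alpha_t$. Therefore $s'=s+w(R)-\alpha_t\ge0$ satisfies

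$$a(P\setminus t)\le\mu+a(Z\setminus R)+s'.$$

By induction, $\alpha(P\setminus t)\le w(Z\setminus R)+s'=w(Z)+s-\alpha_t$. $\Box$

For the weights (4), $\Phi$ has an explicit form. Let $C^*=\{j\in C':w_j<a_j\}$. Let $A_p$ be the sum of the $p$ largest $a_j$ in $C^*$, and let $B''_q$ be the sum of the $q$ smallest $a_j$ in $C''$.

**Corollary 7** *For the weights (4),*

$$\Phi(u)=\min_{0\le p\le|C^*|,\ 0\le q\le|C''|}\big\{p(v-\mu)+B''_q-q\mu+(u-\mu-A_p-B''_q)^+\big\}.$$

*For any $r$, inequality (6) is valid if and only if $f_r(a_j)\le\Phi(a_j)$ for all $j\in T$. If $\Delta>r\mu$, it is invalid whenever $T$ contains a sufficiently large item.*

**Proof:** The expression minimized in the definition of $\Phi$ equals

$$\max\big\{w(Z),\ u-\mu-(a(Z)-w(Z))\big\}.$$

Items with $w_j=a_j$ can thus be omitted from $Z$. The items of $C^*$ all have the same $w_j$, so the largest are best. The items of $C''$ all have the same $a_j-w_j$, so the smallest are best. This proves the formula.

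The validity criterion is Theorem 6. For large $u$,

$$\Phi(u)=u-(|C''|+1)\mu-\Delta\qquad\text{and}\qquad f_r(u)=u-(|C''|+1)\mu-r\mu,$$

which proves the last assertion. $\Box$

In particular, fix $b$, $i$, and the items of $C$. Then MNS Theorem 7 holds for all choices of the remaining items **if and only if** (9) holds.

### 4.2 Facets

MNS Corollaries 9 and 10 state facet conditions as a by-product of lifting. Provided the inequality is valid, their sufficiency can be checked directly. Use the parameters (8), let $T_0=\{j\in T:a_j\le v\}$, and let

$$\psi(u)=\max_{P\subseteq T_0}\Big\{\sum_{j\in P}(a_j-\mu)^+-(a(P)-\mu-u)^+\Big\},$$

which is the Marchand–Wolsey lifting function for $T_0$.

**Proposition 8** *Suppose that (6), with the parameters (8), is valid. It defines a facet of $\mathrm{conv}(Y)$ if (i) $\psi(a_j)=a_j-\mu$ for all $j\in C''$, and (ii) $f_r(a_j)=f_0(a_j)$ for all $j\in T\setminus T_0$.*

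**Proof:** The following $n+1$ points satisfy (6) with equality:

1. $(\emptyset,\emptyset)$.
2. $(\{j\},\emptyset)$ for $j\in T_0$.
3. $(\{i\},\{j\})$ for $j\in C'$.
4. $(P_j,\{j\})$ for $j\in C''$, where $P_j$ attains $\psi(a_j)$.
5. $(\{j\},Z_j)$ for $j\in T\setminus T_0$, where $Z_j$ consists of the $q$ smallest items of $C''$ and $q$ is largest with $B''_q\le a_j$.

Each point after the first uses an index that no earlier point uses, so they are affinely independent. The face is proper because $s$ can be increased. $\Box$

**Example 3**

The converse, which MNS also assert, fails even when $C'=\emptyset$. Consider

$$2y_1+3y_2+3y_3+6y_4\le7+s,$$

with $i=1$, $C=\{1,2,3\}$, and $T=\{1,4\}$. Then $\mu=1$ and $v=3$, and (6) reads

$$y_1+4y_4\le2z_2+2z_3+s.$$

It is tight at the five affinely independent points $(\emptyset,\emptyset)$, $(\{1\},\emptyset)$, $(\{4\},\{2\})$, $(\{4\},\{3\})$, and $(\{4\},\{2,3\})$, so it defines a facet. However, $\psi(3)=1\ne3-\mu$. $\Box$
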